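# The Converse to the Uniform Law of Large Numbers for Markov Chains and for Stationary Sequences without Ties

Claude

*Autonomous unpublished manuscript*

For independent identically distributed variables, the strong law of large numbers forces integrability, and the uniform law forces an integrable envelope. Both converses can fail under stationarity. We determine when they hold for two classes of stationary ergodic sequences in a standard Borel space. If the terms of the sequence are almost surely distinct, each converse holds if and only if sets of probability $p$ are visited within $1/p$ steps with probability bounded away from zero. For a non-constant Markov chain, each converse holds if and only if the chain observed at its jumps has a spectral gap, in the sense of a Poincaré inequality. For a Gaussian sequence whose covariance $R(n)$ decreases to zero, the criterion becomes $R(n)=O(1/\log n)$. Finally, we construct a stationary ergodic sequence outside both classes for which the converse holds for every measurable real function but fails for the uniform law.

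*AMS subject classifications.* Primary 60F15, 60G10, 60J05, 60B12. Secondary 37A30, 46B03, 60G15.

*Key words and phrases:* Uniform law of large numbers, Kolmogorov's converse, envelope, hitting time, jump chain, spectral gap, complemented subspace.

## 1. Introduction

Consider independent random variables $\xi_1,\xi_2,\dots$ with a common law $\pi$ on a measurable space $S$, a set $T$, and a map $f:S\times T\to\mathbf R$. We regard $f(s)$ as a function on $T$ and write $\|\cdot\|$ for the supremum norm over $T$. The map $f$ *obeys the uniform law* if, for some bounded function $L$ on $T$,

$$\Big\|\frac1n\sum_{j=1}^n f(\xi_j)-L\Big\|^*\to0\quad\text{a.s.}\tag{1.1}$$

The star denotes the least measurable majorant. When $T$ is a point and $f$ is measurable, Kolmogorov's theorem says that (1.1) is equivalent to the integrability of $f$. For general $T$, Hoffmann-Jørgensen [10] proved in the canonical model that (1.1) implies

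$$\int^*\|f\|\,d\pi<\infty ,\tag{1.2}$$

$$f(\cdot,t)\ \text{ is $\pi$-measurable for each } t\in T .\tag{1.3}$$

See also Talagrand [23]. Because of this converse, criteria for the uniform law in the independent case need no prior hypothesis on $f$.

Peskir and Weber [20] extended Hoffmann-Jørgensen's criterion to stationary ergodic sequences. They had to assume (1.2) and (1.3), since examples of Gerstenhaber [8, p. 32], Tanny [24] and Aaronson [1] show that ergodic averages of a non-integrable function may converge. They left open the question of which additional hypotheses make these conditions necessary. Our subject is this question, chiefly for (1.2): *which stationary ergodic sequences satisfy the converse to the law of large numbers?*

Sufficient conditions come from versions of the second Borel–Cantelli lemma. Pairwise independence is enough, and so is $\varphi$-mixing [11]. Dedecker, Merlevède and Rio [5] give Borel–Cantelli criteria for mixing sequences and irreducible Markov chains. Large values of general stationary sequences are studied in [24] and [19]. For shrinking targets, Kurzweil [14] settled the case of rotations, and [6] and [9] relate the Borel–Cantelli property to waiting and return times. Such results control the size of a single term $f(\xi_n)$. They do not decide the converse, because small terms need not have convergent averages. We know of no earlier necessary and sufficient condition, even for Markov chains.

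We obtain two characterizations. Say that a sequence has *no ties* if its terms are almost surely distinct, and let $\tau_A$ be the time of its first visit to $A$. For a stationary ergodic sequence without ties, the converse for real functions and the converse for the uniform law are both equivalent to

$$\inf_{\pi(A)>0}P\{\tau_A\le 1/\pi(A)\}>0$$

(Corollary 5). For a non-constant stationary ergodic Markov chain, both are equivalent to a spectral gap for the jump chain (Theorem 7). Here ties are allowed, and neither irreducibility nor reversibility is assumed.

Thus the converse can fail for a geometrically ergodic chain. For a chain that moves at every step, it holds exactly when every square integrable function obeys the central limit theorem (Corollary 9). Its validity in the random ergodic theorem characterizes property (T) among finitely generated groups (Corollary 10). For Gaussian sequences with covariance decreasing to zero, the threshold is of order $1/\log n$ (Theorem 11).

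No single criterion can describe both converses for all stationary sequences. Theorem 12 shows that they differ in general, because $\ell^1$ contains an uncomplemented copy of itself. For (1.3) we give only a sufficient condition (Corollary 6).

The main work lies in the necessity proofs. They require cancellation to be produced by a function of *one* observation, whereas a coboundary on the path space depends on many observations. We use random signs on a fine partition of a rare set. For Markov chains we then apply the generator, which makes the cancellation survive repeated visits to the same state.

## 2. Preliminary facts

From now on $S$ is a standard Borel space and $\xi=\{\xi_j\mid j\ge1\}$ is a stationary sequence in $S$ with marginal law $\pi$. It is realized by the coordinates of $\Omega=S^{\mathbf N}$, and $\theta$ denotes the shift. Subsets of $S$ are measurable unless stated otherwise. We put $S_nf=\sum_{j\le n}f(\xi_j)$. For measurable real $g$ we write

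$$\|g\|_1=\int|g|\,d\pi,\qquad g^\sharp=\sup_{n\ge1}\frac{|S_ng|}{n}.$$

The subspace of $L^2$ consisting of functions with mean zero is denoted by $L^2_0$. We fix a refining sequence of finite measurable partitions of $S$ that separates points. A *sufficiently fine partition* means a sufficiently late member of this sequence.

For an arbitrary function $g$, let $g^*$ and $g_*$ be its least measurable majorant and greatest measurable minorant. We use perfectness in the following form.

**(2.1)** *Let $X$ be a measurable map from $\Omega$ into a standard Borel space, let $g\ge0$ be any function on that space, and let $Z$ be a random variable in $[0,\infty]$. If $g(X)\le Z$ a.s., then $g^*(X)\le Z$ a.s., where $g^*$ is taken under the law of $X$.*

Indeed, let $h(x)$ be the essential infimum of $Z$ under the conditional law given $X=x$. Then $h$ is measurable, $g\le h$ almost everywhere, and $h(X)\le Z$ a.s.

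A map $f$ is *eventually totally bounded in mean* if, for each $\varepsilon>0$, the set $T$ has a finite cover by sets $D$ satisfying

$$\inf_{n\ge1}\frac1n\int^*\sup_{t',t''\in D}|S_nf(t')-S_nf(t'')|\,dP<\varepsilon .$$

**(2.2)** ([20, Corollary 5]) *Let $\xi$ be ergodic and let $f$ satisfy (1.2) and (1.3). Then (1.1) holds with $L(t)=\int f(s,t)\,\pi(ds)$ if and only if $f$ is eventually totally bounded in mean.*

The maximal ergodic inequality [13] states that, for a measure preserving map $\sigma$ and a random variable $W\ge0$,

$$P\Big\{\sup_{m\ge1}\frac1m\sum_{i=0}^{m-1}W\circ\sigma^i>\lambda\Big\}\le\frac{EW}{\lambda}.\tag{2.3}$$

Take $W=\max_{k\le N}|S_kg|$ and $\sigma=\theta^N$. For $n\ge N$ and $m=\lceil n/N\rceil$ we have $|S_ng|\le\sum_{i<m}W\circ\sigma^i$ and $m\le2n/N$. Hence

$$P\Big\{\sup_{n\ge N}\frac{|S_ng|}{n}>\lambda\Big\}\le\frac{2}{N\lambda}\,E\max_{k\le N}|S_kg| .\tag{2.4}$$

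Next let $\tau_A=\inf\{j\ge1\mid\xi_j\in A\}$. The *hitting condition* is the following.

**(H)** *There is $c>0$ such that $P\{\tau_A\le1/\pi(A)\}\ge c$ whenever $\pi(A)>0$.*

If $p=\pi(A)>0$ and $K$ is a positive integer, then $\lceil K/p\rceil\le2K\lfloor1/p\rfloor$. Stationarity therefore gives

$$P\{\tau_A\le\lceil K/p\rceil\}\le2K\,P\{\tau_A\le1/p\}.\tag{2.5}$$

**(2.6)** *If $\operatorname{Var}(S_n1_A)\le Cn\,\pi(A)$ for all $n$ and $A$, then (H) holds.*

To see this, take an integer $K\ge2C$ and $n=\lceil K/p\rceil$. Chebyshev's inequality gives $P\{\tau_A>n\}\le1/2$, and (2.5) applies.

We shall use three further known results. The first is Cheeger's inequality as proved by Lawler and Sokal [15]. The non-reversible case follows by symmetrizing the joint law.

**(2.7)** *Let $\eta,\eta'$ have the same law $\mu$. If $P\{\eta\in A,\ \eta'\notin A\}\ge h\min(\mu(A),\mu(A^c))$ for every $A$, then $E(u(\eta')-u(\eta))^2\ge\frac14h^2\operatorname{Var}_\mu(u)$ for every $u\in L^2(\mu)$.*

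The second is a case of Nelson's hypercontractive inequality [18].

**(2.8)** *If $X,Y$ are jointly Gaussian and standard normal, with correlation $r$, then $P\{X\in A,\ Y\in A\}\le P\{X\in A\}^{2/(1+|r|)}$.*

The third is Bourgain's theorem [3] that some isomorphic embedding of $\ell^1$ into $\ell^1$ has uncomplemented range. We need its finite form, in which $|\cdot|_1$ is the $\ell^1$-norm.

**(2.9)** *There is $C\ge1$ such that, for every $K$, one can find a positive integer $d$ and a finite integer matrix $U$ with*

$$d\,|x|_1\le|Ux|_1\le Cd\,|x|_1\quad\text{for all }x,$$

*every left inverse of which has $\ell^1$ operator norm greater than $K/d$.*

Indeed, the restrictions of Bourgain's embedding to the spans of the first $r$ unit vectors cannot have uniformly bounded left inverses. A pointwise weak\* cluster point of such inverses would be a left inverse of the embedding itself. Approximating the restrictions by finite rational matrices and clearing denominators gives (2.9).

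## 3. The converse to the law of large numbers in the stationary case

In this section $\xi$ is stationary and ergodic, except in Proposition 2. We study two properties of $\xi$, the *uniform converse* and the *real converse*.

**(U)** *For every set $T$, every map $f:S\times T\to\mathbf R$ that obeys the uniform law (1.1) satisfies (1.2).*

**(R)** *Every measurable $g:S\to\mathbf R$ for which $n^{-1}S_ng$ converges a.s. to a finite limit is $\pi$-integrable.*

No measurability of $f$ is assumed in (U). The limit in (R) is shift invariant and hence constant, so (U) implies (R). We begin with a sufficient condition that is valid with or without ties.

**Theorem 1.**

*If the stationary ergodic sequence $\xi$ satisfies (H), then it satisfies (U).*

**Proof.** Let $f$ obey (1.1). Put $F=\|f\|^*$, $Z_0=0$ and $Z_n=\|n^{-1}S_nf\|^*$. Then $\limsup Z_n\le\|L\|$ a.s.

Let $0\le i<j$. On the event $\{\xi_{i+1}=\dots=\xi_j\}$ we have $(j-i)f(\xi_j)=S_jf-S_if$. Apply (2.1) to the random variable that equals $j(Z_i+Z_j)/(j-i)$ on this event and $\infty$ elsewhere. It follows that $(j-i)F(\xi_j)\le j(Z_i+Z_j)$ a.s. on the event.

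Taking $i=j-1$, we see that a.s. $F(\xi_j)<\infty$ for all large $j$. By stationarity $F<\infty$ $\pi$-a.e. Hence each $Z_n$ is a.s. finite, and so is $Z=\sup_nZ_n$. We have shown, without using (H), that almost surely

$$(j-i)\,F(\xi_j)\le2jZ<\infty\quad\text{whenever }\ \xi_{i+1}=\dots=\xi_j .\tag{3.1}$$

In particular $\sup_jF(\xi_j)/j<\infty$ a.s. The next proposition now gives $\int F\,d\pi<\infty$. $\square$

**Proposition 2.**

*Let $\xi$ be stationary, not necessarily ergodic, and satisfy (H). If $F:S\to[0,\infty]$ is measurable and $\sup_nF(\xi_n)/n<\infty$ a.s., then $\int F\,d\pi<\infty$.*

**Proof.** We use a last exit decomposition. Extend $\xi$ to a two-sided stationary sequence. After dividing $F$ by a constant, we may assume that the event

$$G=\{F(\xi_j)\le j\ \text{ for all } j\ge1\}$$

has probability at least $1-c/2$, where $c$ is the constant in (H). Put $B_n=\{F>n\}$ and $p_n=\pi(B_n)$. The events

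$$E_n=\{\xi_n\in B_n,\ \ \xi_{n+k}\notin B_{n+k}\text{ for all }k\ge1\},\qquad n\ge1,$$

are disjoint subsets of $G^c$.

Fix $n$ with $p_n>0$ and let $m=\lfloor1/p_n\rfloor$. Let $V$ be the event that $\xi_i\in B_n$ for some $-m<i\le0$. By (H) we have $P(G\cap V)\ge c/2$.

On $G\cap V$ let $i$ be the last such index. We claim that $\xi_{i+k}\notin B_{n+k}$ for all $k\ge1$. If $i+k\le0$, this follows from $B_{n+k}\subset B_n$. If $i+k\ge1$, it follows from $B_{n+k}\subset B_{i+k}$ and the definition of $G$.

Thus $G\cap V$ is covered by $m$ translates of $E_n$, and so $P(E_n)\ge c/(2m)\ge cp_n/2$. Summing over $n$ gives $\sum_np_n\le1$. Hence $\int F\,d\pi\le2$. $\square$

In the absence of ties, the hitting condition already follows from the weaker of the two converses.

**Theorem 3.**

*Let $\xi$ be stationary and ergodic, with $P\{\xi_i=\xi_j\}=0$ for $i\ne j$. If $\xi$ satisfies (R), then it satisfies (H).*

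**Proof.** Suppose that (H) fails, and let $K$ be a positive integer. By (2.5) there is a set $A$ with $p=\pi(A)>0$ such that

$$P\{\tau_A\le N\}\le1/K,\qquad\text{where } N=\lceil K/p\rceil .$$

Given a partition, let $D$ be the event that two of $\xi_1,\dots,\xi_N$ lie in the same cell. Since there are no ties, a sufficiently fine partition gives $P(D)\le1/N$. Attach independent symmetric signs $\epsilon_C$ to its cells $C$, and put

$$g=1_A\sum_C\epsilon_C1_C .$$

For a path outside $D$, the sums $S_kg$ with $k\le N$ add a new independent sign at each visit to $A$. By Doob's inequality, the mean of $\max_{k\le N}|S_kg|$ over the signs is at most $2(S_N1_A)^{1/2}$. On $D$ this maximum is at most $N$. We may therefore fix the signs so that

$$E\max_{k\le N}|S_kg|\le2\sqrt{Np}+1\le3\sqrt{Np}.$$

On $\{\tau_A>N\}$ the first $N$ sums vanish. Hence (2.4) gives, for every $\delta>0$,

$$P\{g^\sharp>\delta p\}\le\frac1K+\frac{6}{\delta\sqrt K}.$$

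Since $\|g\|_1=p$, the ratio $g^\sharp/\|g\|_1$ tends to zero in probability as $K\to\infty$. By the next proposition, (R) fails. $\square$

The following gliding hump argument will be used again for Markov chains.

**Proposition 4.**

*Suppose that for every $\delta>0$ there is a bounded measurable $g:S\to\mathbf R$ with $\|g\|_1=1$ and $P\{g^\sharp>\delta\}<\delta$. Then (R) fails.*

**Proof.** Choose numbers $\delta_k$ and corresponding functions $g_k$ recursively by

$$\delta_k=\frac{2^{-k-3}}{1+b_1+\dots+b_{k-1}},\qquad b_k=\sup|g_k| .$$

By the Borel–Cantelli lemma, $\sum_kg_k^\sharp<\infty$ a.s. Since $|g_k(\xi_1)|\le g_k^\sharp$, the series $g=\sum_kg_k$ converges absolutely $\pi$-a.e. Put $g=0$ on the exceptional set. Birkhoff's theorem and dominated convergence for series give

$$n^{-1}S_ng\to\sum_k\int g_k\,d\pi\quad\text{a.s.},$$

and the limit is finite.

It remains to show that $g$ is not integrable. The set $D_k=\{|g_k|>\delta_k\}$ has measure less than $\delta_k$. The sets $C_k=D_k\setminus\bigcup_{l>k}D_l$ are disjoint, and

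$$\int_{C_k}|g_k|\,d\pi\ge1-\delta_k-b_k\sum_{l>k}\delta_l,\qquad
\int_{C_k}\sum_{l\ne k}|g_l|\,d\pi\le\delta_k\sum_{l<k}b_l+\sum_{l>k}\delta_l .$$

Each of the four error terms is at most $1/16$. Thus $\int_{C_k}|g|\,d\pi\ge3/4$ for every $k$. $\square$

**Corollary 5.**

*For a stationary ergodic sequence without ties, the statements (U), (R) and (H) are equivalent.*

**Proof.** Combine Theorems 1 and 3 with the implication from (U) to (R). $\square$

Under one further assumption, both standing hypotheses can be removed from the theorem of Peskir and Weber. The argument for measurability adapts the usual one from the independent case.

**Corollary 6.**

*Let the stationary ergodic sequence $\xi$ satisfy (H). Suppose that for each $n$ the law of $(\xi_1,\dots,\xi_n)$ is absolutely continuous with respect to $\pi^n$. Then an arbitrary map $f:S\times T\to\mathbf R$ obeys the uniform law if and only if it satisfies (1.2) and (1.3) and is eventually totally bounded in mean.*

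**Proof.** By (2.2) and Theorem 1, it is enough to show that (1.1) and (1.2) make each $g=f(\cdot,t)$ $\pi$-measurable with mean $L(t)$.

The possibly non-measurable set $A=\{g>g^*-\varepsilon\}$ has outer $\pi$-measure one. By Fubini's theorem, every measurable set disjoint from $A^n$ is $\pi^n$-null. It is therefore null for the law of $X=(\xi_1,\dots,\xi_n)$.

Put $G(s)=|n^{-1}\sum_jg(s_j)-L(t)|$ for $s\in S^n$, and take $G^*$ under the law of $X$. The measurable set on which $n^{-1}\sum_jg^*(s_j)>L(t)+G^*(s)+\varepsilon$ is disjoint from $A^n$. Using (2.1), we get

$$n^{-1}S_n(g^*)\le L(t)+\|n^{-1}S_nf-L\|^*+\varepsilon\quad\text{a.s.}$$

Birkhoff's theorem now gives $\int g^*d\pi\le L(t)$. The same argument for $-g$ gives $\int g_*\,d\pi\ge L(t)$. Hence $g^*=g_*$ a.e., and $g$ has mean $L(t)$. $\square$

We turn to Markov chains. Let $\xi$ be a stationary ergodic chain with transition kernel $\Pi$, and assume that $\pi$ is not a point mass. Put

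$$a(s)=1-\Pi(s,\{s\}),\qquad \nu(A)=\int_Aa\,d\pi,\qquad \Phi(A)=P\{\xi_1\in A,\ \xi_2\notin A\}.$$

By ergodicity the constant paths have probability zero. Hence $a>0$ $\pi$-a.e., and $\nu$ is equivalent to $\pi$. Stationarity gives $\Phi(A)=\Phi(A^c)$ and

$$\nu(A)=P\{\xi_1\in A,\ \xi_1\ne\xi_2\}=P\{\xi_2\in A,\ \xi_1\neq\xi_2\}.\tag{3.2}$$

The *jump chain* has the kernel $Q(s,A)=\Pi(s,A\setminus\{s\})/a(s)$. By (3.2), the probability measure $\bar\nu=\nu/\nu(S)$ is invariant for $Q$.

**Theorem 7.**

*Let $\xi$ be a stationary ergodic Markov chain in a standard Borel space, whose marginal law is not a point mass. The following statements are equivalent:*

(i) *The uniform converse (U) holds.*

(ii) *The real converse (R) holds.*

(iii) *There is $h>0$ such that $\Phi(A)\ge h\min(\nu(A),\nu(A^c))$ for all $A$.*

(iv) *The jump chain has a spectral gap. That is, for some $\gamma>0$,*

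$$\int u\,(u-Qu)\,d\bar\nu\ge\gamma\int u^2\,d\bar\nu\qquad\text{for all }u\in L_0^2(\bar\nu).$$

**Proof.** We already know that (i) implies (ii). Applying (2.7) to two consecutive terms of the stationary jump chain shows that (iii) implies (iv).

*Proof that (iv) implies (i).* Let $\eta_1,\eta_2,\dots$ be the values of $\xi$ on its successive maximal runs of equal terms, and let $H_1,H_2,\dots$ be the lengths of these runs. We work under the probability measure

$$d\bar P=\frac{a(\xi_1)}{\nu(S)}\,dP,$$

which is equivalent to $P$. Under $\bar P$, the sequence $\eta$ is a stationary chain with kernel $Q$ and marginal law $\bar\nu$. Given $\eta$, the $H_k$ are independent and geometric with means $1/a(\eta_k)$. Thus $\zeta_k=(\eta_k,H_k)$ is a stationary sequence, and $\bar EH_1=1/\nu(S)<\infty$.

We show that $\zeta$ satisfies (H). Let $\varphi$ be the indicator of a subset of $S\times\mathbf N$ of probability $p$, and put $\psi(\eta_1)=\bar E(\varphi(\zeta_1)\mid\eta_1)$. By (iv) and the Lax–Milgram lemma, $\psi-p=u-Qu$ for some $u$ of $L^2(\bar\nu)$-norm at most $\sqrt p/\gamma$. Consequently

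$$\sum_{k\le n}(\varphi(\zeta_k)-p)=\sum_{k\le n}\big(\varphi(\zeta_k)-\psi(\eta_k)\big)+\sum_{k\le n}\big(u(\eta_{k+1})-Qu(\eta_k)\big)+u(\eta_1)-u(\eta_{n+1}).$$

Each of the two sums on the right has orthogonal terms. The left side therefore has $L^2$-norm at most $(1+3/\gamma)\sqrt{np}$, and (2.6) gives (H) for $\zeta$.

Now let $f$ obey the uniform law and put $F=\|f\|^*$. Applying (3.1) to the $k$-th run gives

$$H_kF(\eta_k)\le2Z\,(H_1+\dots+H_k).$$

The right side is $O(k)$ a.s. by the ergodic theorem. Proposition 2, applied to $\zeta$, yields

$$\frac1{\nu(S)}\int F\,d\pi=\int\frac Fa\,d\bar\nu=\bar E\big(H_1F(\eta_1)\big)<\infty .$$

*Proof that (ii) implies (iii).* Suppose that (iii) fails. We first show that it fails on small sets:

$$\text{for every }\varepsilon>0\text{ there is }A\text{ with }\ \pi(A)<\varepsilon\ \text{ and }\ \Phi(A)<\varepsilon\,\nu(A).\tag{3.3}$$

The idea of intersecting asymptotically invariant sets is familiar from [12], and related results for reversible operators are in [16].

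Choose $A_n$ with $0<\nu(A_n)\le\nu(S)/2$ and $\Phi(A_n)/\nu(A_n)\to0$. If $\liminf\nu(A_n)=0$, then (3.3) follows from $\pi\ll\nu$.

Otherwise, pass to a subsequence along which $1_{A_n}$ converges weakly in $L^2(\pi)$ to some $w$. Since $\|1_{A_n}-\Pi1_{A_n}\|_1=2\Phi(A_n)\to0$, we have $\Pi w=w$. By ergodicity $w$ is constant. Since $\nu(A_n)\to w\,\nu(S)$, we have $0<w\le1/2$. For each fixed set $B$,

$$\pi(B\cap A_n)\to w\,\pi(B),\qquad\nu(B\cap A_n)\to w\,\nu(B),$$

$$\Phi(B\cap A_n)\le\int_{B\cap A_n}\Pi(s,B^c)\,\pi(ds)+\Phi(A_n)\to w\,\Phi(B).$$

So if $\Phi(B)<\varepsilon\nu(B)$, then for large $n$ the set $B\cap A_n$ satisfies the same strict inequality and has $\pi$-measure at most $\frac23\pi(B)$. Starting from a suitable $B=A_m$ and repeating this step finitely many times proves (3.3).

Let $K$ be a positive integer, and take $A$ from (3.3) with $\varepsilon=K^{-2}$. Put $p=\nu(A)>0$ and $N=\lceil K/p\rceil\le2K/p$. For a sufficiently fine partition, the event

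$$\{\xi_1\in A,\ \ \xi_1\text{ and }\xi_2\text{ lie in different cells}\}$$

has probability at least $p/2$. Let $u=1_A\sum_C\epsilon_C1_C$ with independent symmetric signs. On this event, the mean of $(u(\xi_2)-u(\xi_1))^2$ over the signs is at least one. We can therefore fix the signs so that

$$p/2\le E\big(u(\xi_2)-u(\xi_1)\big)^2\le4p .\tag{3.4}$$

The upper bound holds for every choice of signs, by (3.2).

Put $g=u-\Pi u$. Since $|u|\le1$,

$$\|g\|_1\ge\int ug\,d\pi=\tfrac12E\big(u(\xi_2)-u(\xi_1)\big)^2\ge p/4 .\tag{3.5}$$

We shall show that $g^\sharp$ is small compared with $p$. We have

$$S_kg=\sum_{j\le k}\big(u(\xi_{j+1})-\Pi u(\xi_j)\big)+u(\xi_1)-u(\xi_{k+1}).$$

The summands are martingale differences. Their second moments are at most $4p$ by (3.4), because $\Pi u(\xi_j)$ is the best mean square predictor of $u(\xi_{j+1})$ given $\xi_j$. Doob's inequality gives $E\max_{k\le N}|S_kg|\le4\sqrt{Np}+2\le6\sqrt{Np}$. By (2.4),

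$$P\Big\{\sup_{n\ge N}\frac{|S_ng|}n>\delta p\Big\}\le\frac{12}{\delta\sqrt K}.$$

It remains to treat $n<N$. Any visit to $A$ requires either a start in $A$ or an entrance from $A^c$. Hence

$$P\{\tau_A\le N\}\le\pi(A)+N\Phi(A)\le3/K .$$

On $\{\tau_A>N\}$ we have $|S_ng|\le S_n(|g|1_{A^c})$ for $n<N$. Moreover,

$$\int_{A^c}|g|\,d\pi\le\int_{A^c}\Pi(s,A)\,\pi(ds)=\Phi(A)\le p/K^2 .$$

Applying (2.3) to $|g|1_{A^c}$ and collecting the estimates, we obtain

$$P\{g^\sharp>\delta p\}\le\frac{12}{\delta\sqrt K}+\frac3K+\frac1{\delta K^2}.$$

By (3.5), the ratio $g^\sharp/\|g\|_1$ tends to zero in probability as $K\to\infty$. Proposition 4 shows that (R) fails. $\square$

**Remark 8.**

Two examples show what the criterion measures.

Let $\mu$ be a non-atomic probability measure, let $0<b\le1$ satisfy $\int b^{-1}d\mu<\infty$, and put $\Pi(s,\cdot)=(1-b(s))\delta_s+b(s)\mu$. The jump chain consists of independent variables, so (U) holds however long the holding times are. If $b$ has essential infimum zero, the sets $A=\{b<\varepsilon\}$ satisfy $P\{\tau_A\le1/\pi(A)\}\le\pi(A)+\varepsilon$, and (H) fails. Thus the assumption on ties cannot be dropped from Theorem 3.

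Now consider a chain that stays at a state $o$ with probability $1/2$. With probability $2^{-k-1}$, for $k\ge1$, it instead runs deterministically through a set $A_k$ of $k$ further states and returns to $o$. The sets $A_k$ are disjoint. This chain is geometrically ergodic, but $\Phi(A_k)=\nu(A_k)/k$, so (R) fails.

The next corollary connects the converse with the central limit theorem. For reversible chains, the relation between that theorem and the spectral gap is studied in [21].

**Corollary 9.**

*Let $\xi$ be a stationary ergodic Markov chain with $P\{\xi_1=\xi_2\}=0$. Then (R) holds if and only if $n^{-1/2}S_ng$ converges in law to a possibly degenerate normal distribution for every $g\in L^2_0(\pi)$.*

**Proof.** Here $Q=\Pi$ and $\bar\nu=\pi$. If (R) holds, then $I-\Pi$ is invertible on $L_0^2(\pi)$ by Theorem 7. The theorem of Gordin and Lifšic [7] gives the central limit theorem for every function $u-\Pi u$ with $u\in L^2(\pi)$.

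Conversely, suppose that the central limit theorem holds throughout $L^2_0(\pi)$. This space is then the union of the closed sets

$$\big\{g\ \big|\ \sup_nP\{|S_ng|>k\sqrt n\}\le1/4\big\},\qquad k\ge1 .$$

By Baire's theorem one of them contains a ball. Taking differences, we find $C$ such that $P\{|S_ng|>C\sqrt n\,\|g\|_2\}\le1/2$ for all $n$ and $g$.

Take $g=1_A-p$ with $p=\pi(A)>0$, and $n=\lceil K/p\rceil$ with an integer $K>C^2$. On $\{\tau_A>n\}$ we have $|S_ng|=np>C\sqrt n\,\|g\|_2$. Thus $P\{\tau_A\le n\}\ge1/2$. Now (2.5) gives (H), and Theorem 1 gives (R). $\square$

Let a group $\Gamma$ with a finite symmetric generating set $\Sigma$ act ergodically on $(S,\pi)$, preserving $\pi$. The random ergodic theorem concerns the stationary ergodic chain $\xi_{j+1}=\sigma_j\xi_j$, where the $\sigma_j$ are uniform on $\Sigma$ and independent of each other and of $\xi_1$. The action has a *spectral gap* if $\operatorname{Var}_\pi(u)\le C\sum_{\sigma\in\Sigma}\|u\circ\sigma-u\|_2^2$ for some $C$ and all $u\in L^2(\pi)$.

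**Corollary 10.**

*For this chain, each of (R) and (U) holds if and only if the action has a spectral gap. They hold for all ergodic probability preserving actions of $\Gamma$ on standard Borel spaces if and only if $\Gamma$ has Kazhdan's property (T).*

**Proof.** The case of a point mass is trivial. Otherwise $1/|\Sigma|\le a\le1$ a.e., so the variances under $\bar\nu$ and $\pi$ are comparable. Also

$$2\nu(S)\int u(u-Qu)\,d\bar\nu=\frac1{|\Sigma|}\sum_{\sigma\in\Sigma}\|u\circ\sigma-u\|_2^2 .$$

Hence (iv) of Theorem 7 is equivalent to a spectral gap for the action. Property (T) gives a gap for every ergodic action. By Connes and Weiss [4], a group without property (T) has an ergodic action with a non-trivial asymptotically invariant sequence of sets, and such an action has no gap. $\square$

For Gaussian sequences the threshold is the logarithmic one known from the theory of maxima, see Berman [2] and Mittal and Ylvisaker [17].

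**Theorem 11.**

*Let $\xi$ be a real centered stationary Gaussian sequence with covariance $R$, where $R(0)=1$ and $R(n)\to0$. If $|R(n)|\log n$ is bounded, then (H), (U) and (R) hold. If $R$ is non-increasing, this condition is also necessary for each of them.*

**Proof.** The sequence is ergodic. Since $|R(n)|=1$ would imply $|R(kn)|=1$ for all $k$, we have $\rho=\sup_{n\ge1}|R(n)|<1$. In particular there are no ties, so by Corollary 5 it is enough to examine (H).

Suppose that $|R(j)|\log j\le C$. Let $0<p=\pi(A)<1$, $n=\lfloor1/p\rfloor$ and $\beta=(1-\rho)/(1+\rho)$. By (2.8),

$$E(S_n1_A)^2\le np+2n\sum_{j=1}^{n}p^{2/(1+|R(j)|)} .$$

For $j\le p^{-\beta}$ the summand is at most $p^{1+\beta}$. For $j>p^{-\beta}$ it is at most $p^{2-2|R(j)|}\le p^2e^{2C/\beta}$. Thus $E(S_n1_A)^2\le3+2e^{2C/\beta}$, while $ES_n1_A=np\ge1/2$. The Cauchy–Schwarz inequality gives (H).

Suppose now that $R$ is non-increasing and that $R(n)\log n\to\infty$ along a subsequence. Put $r=R(n)$ and choose $A=(u,\infty)$ with $\pi(A)=1/n$. Then $u^2\sim2\log n$, so $ru^2\to\infty$. Let $Y_0,Y_1,\dots$ be independent standard normal variables. All correlations among $\xi_1,\dots,\xi_n$ are at least $r$, so Slepian's inequality [22] gives

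$$P\{\tau_A\le n\}\le P\Big\{\sqrt r\,Y_0+\sqrt{1-r}\,\max_{1\le j\le n}Y_j>u\Big\}.$$

On the last event, either $Y_0>u\sqrt r/4$ or $\max_jY_j>u(1+r/4)$, because $\sqrt{1-r}\,(1+r/4)\le1-r/4$. Since $P\{Y_1>u+t\}\le e^{-ut}P\{Y_1>u\}$ for $u,t\ge0$, we get

$$P\{\tau_A\le n\}\le P\{Y_0>u\sqrt r/4\}+e^{-ru^2/4}\to0 .$$

Hence (H) fails. $\square$

When $R(n)\to0$, the spectral measure is continuous and the finite-dimensional laws are non-degenerate. Corollary 6 therefore applies to every such Gaussian sequence with $R(n)=O(1/\log n)$.

The two converses have coincided in every case so far. Our last result shows that in general the uniform converse is strictly stronger.

**Theorem 12.**

*There is a stationary ergodic sequence in a countable set $S$ which satisfies (R) but not (U). The failure of (U) occurs for a map $f:S\to c_0$.*

**Proof.** For each $k\ge1$ take $d=d_k$ and an $m\times r$ matrix $U$ from (2.9) with $K=2^k$. We may assume that no row vanishes, and we suppress $k$ where possible.

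We first find $v_1,\dots,v_r\in\ell_r^\infty\subset c_0$ such that

$$\sum_i\|v_i\|=1,\qquad\sum_{l=1}^m\Big\|\sum_iU_{li}v_i\Big\|\le2^{-k}d .\tag{3.6}$$

If there were no such vectors, the functional

$$\Big(\sum_iU_{li}v_i\Big)_{l\le m}\longmapsto\sum_iv_i(i)$$

would have norm at most $2^k/d$ on its domain in $\ell^1_m(\ell^\infty_r)$. A Hahn–Banach extension is given by vectors $z_l\in\ell^1_r$ with $|z_l|_1\le2^k/d$ and $\sum_lU_{li}z_l=e_i$ for each $i$. The matrix with columns $z_l$ would then be a left inverse of $U$ of norm at most $2^k/d$, contrary to (2.9).

*The sequence.* The set $S$ consists of a letter $o$ and, for each $k$, of $2r$ new letters $x_1,y_1,\dots,x_r,y_r$ of level $k$. Let $\mathcal W_k$ be the following list of $m+r$ words, with the letters of each word in any fixed order:

- for each row $l$, a word with $U_{li}^+$ copies of $x_i$ and $U_{li}^-$ copies of $y_i$ for every $i$;
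- for each $i$, a word with $d$ copies of $x_i$ and $d$ copies of $y_i$.

Every column of $U$ has $\ell^1$-norm at most $Cd$. So each letter of level $k$ occurs between $d$ and $(C+1)d$ times in the whole list.

Let $n_k$ be the total length of the list, and put $q_k=4^{-k}/n_k$. Define a random block as follows. For each $k$ and each $w\in\mathcal W_k$, with probability $q_k$ the block consists of $2^k$ repetitions of $w$. With the remaining probability it is the single letter $o$. Its mean length is finite.

Let $\xi$ be the stationary version of a concatenation of independent blocks. It is ergodic, being a factor of a Kakutani tower over a Bernoulli shift. It consists of a terminal segment of one block followed by independent copies of the random block. The mass $\pi\{s\}$ is proportional to the mean number of occurrences of $s$ in a block.

For a function $g$ on $S$, write $g[w]$ for the sum of $g$ over the letters of $w$.

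*The real converse holds.* Let $g$ be real. At level $k$ put $\alpha_i=g(x_i)$ and $\beta_i=g(x_i)+g(y_i)$. Then

$$G_k:=\sum_{w\in\mathcal W_k}\big|g[w]\big|=|U\alpha+U^-\beta|_1+d\,|\beta|_1 .$$

Since $|U^-\beta|_1\le Cd|\beta|_1$, we get $d|\alpha|_1\le|U\alpha|_1\le CG_k$. Hence also $d|\beta-\alpha|_1\le(C+1)G_k$. The bound on the number of occurrences of each letter gives

$$\sum_{w\in\mathcal W_k}|g|[w]\le(C+1)(2C+1)\,G_k .\tag{3.7}$$

Suppose that $n^{-1}S_ng$ converges a.s. to a finite limit. The sums $Y_j$ of $g$ over successive complete blocks are independent and identically distributed, and $Y_j/j\to0$ a.s. By the Borel–Cantelli lemma, $\sum_k2^kq_kG_k\le E|Y_1|<\infty$. By (3.7), the sum of $|g|$ over a block has finite mean. This says that $g\in L^1(\pi)$.

*The uniform converse fails.* Put $\lambda_k=(2^kq_kd_k)^{-1}$. Define $f(o)=0$, and at level $k$ let

$$f(x_i)=\lambda_kv_i,\qquad f(y_i)=-\lambda_kv_i .$$

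By (3.6) and the bounds on the number of occurrences,

$$\sum_{w\in\mathcal W_k}\big\|f[w]\big\|\le2^{-k}d_k\lambda_k,\qquad 2d_k\lambda_k\le\sum_{w\in\mathcal W_k}\|f\|[w]\le2(C+1)d_k\lambda_k .$$

The mean sum of $\|f\|$ over a block is therefore at least $\sum_k2^kq_k\cdot2d_k\lambda_k=\infty$. So (1.2) fails.

Let $W$ be the largest norm of a partial sum of $f$ within a block. For a block made from $w\in\mathcal W_k$ we have $W\le2^k\|f[w]\|+\|f\|[w]$. Hence

$$EW\le\sum_k(2C+3)\,q_kd_k\lambda_k=(2C+3)\sum_k2^{-k}<\infty .$$

The block sums of $f$ thus obey the strong law for independent Bochner integrable variables in $c_0$. Moreover the successive block maxima satisfy $W_j/j\to0$ a.s., so incomplete blocks are negligible. It follows that $n^{-1}S_nf$ converges a.s. in $c_0$ to a constant vector. Thus $f$ obeys (1.1) with $T=\mathbf N$, and (U) fails. $\square$

## REFERENCES

[1] AARONSON, J. (1977). On the ergodic theory of non-integrable functions and infinite measure spaces. *Israel J. Math.* 27 (163-173).

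[2] BERMAN, S. M. (1964). Limit theorems for the maximum term in stationary sequences. *Ann. Math. Statist.* 35 (502-516).

[3] BOURGAIN, J. (1981). A counterexample to a complementation problem. *Compositio Math.* 43 (133-144).

[4] CONNES, A. *and* WEISS, B. (1980). Property T and asymptotically invariant sequences. *Israel J. Math.* 37 (209-210).

[5] DEDECKER, J., MERLEVÈDE, F. *and* RIO, E. (2019). Criteria for Borel-Cantelli lemmas with applications to Markov chains and dynamical systems. arXiv:1904.01850.

[6] GALATOLO, S. *and* KIM, D. H. (2007). The dynamical Borel-Cantelli lemma and the waiting time problems. *Indag. Math.* 18 (421-434).

[7] GORDIN, M. I. *and* LIFŠIC, B. A. (1978). The central limit theorem for stationary Markov processes. *Soviet Math. Dokl.* 19 (392-394).

[8] HALMOS, P. R. (1956). *Lectures on Ergodic Theory*. The Mathematical Society of Japan.

[9] HAYDN, N., NICOL, M., PERSSON, T. *and* VAIENTI, S. (2013). A note on Borel-Cantelli lemmas for non-uniformly hyperbolic dynamical systems. *Ergodic Theory Dynam. Systems* 33 (475-498).

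[10] HOFFMANN-JØRGENSEN, J. (1985). Necessary and sufficient conditions for the uniform law of large numbers. *Probability in Banach Spaces V, Lecture Notes in Math.* 1153 (258-272).

[11] IOSIFESCU, M. *and* THEODORESCU, R. (1969). *Random Processes and Learning*. Springer-Verlag.

[12] JONES, V. F. R. *and* SCHMIDT, K. (1987). Asymptotically invariant sequences and approximate finiteness. *Amer. J. Math.* 109 (91-114).

[13] KRENGEL, U. (1985). *Ergodic Theorems*. Walter de Gruyter.

[14] KURZWEIL, J. (1955). On the metric theory of inhomogeneous diophantine approximations. *Studia Math.* 15 (84-112).

[15] LAWLER, G. F. *and* SOKAL, A. D. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. *Trans. Amer. Math. Soc.* 309 (557-580).

[16] MICLO, L. (2015). On hyperboundedness and spectrum of Markov operators. *Invent. Math.* 200 (311-343).

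[17] MITTAL, Y. *and* YLVISAKER, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. *Stochastic Process. Appl.* 3 (1-18).

[18] NELSON, E. (1973). The free Markoff field. *J. Funct. Anal.* 12 (211-227).

[19] O'BRIEN, G. L. (1982). The occurrence of large values in stationary sequences. *Z. Wahrsch. verw. Gebiete* 61 (347-353).

[20] PESKIR, G. *and* WEBER, M. (1994). Necessary and sufficient conditions for the uniform law of large numbers in the stationary case. *Proc. Funct. Anal. IV (Dubrovnik 1993), Various Publ. Ser.* 43 (165-190).

[21] ROBERTS, G. O. *and* ROSENTHAL, J. S. (2008). Variance bounding Markov chains. *Ann. Appl. Probab.* 18 (1201-1214).

[22] SLEPIAN, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* 41 (463-501).

[23] TALAGRAND, M. (1987). The Glivenko-Cantelli problem. *Ann. Probab.* 15 (837-870).

[24] TANNY, D. (1974). A zero-one law for stationary sequences. *Z. Wahrsch. verw. Gebiete* 30 (139-148).
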